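# Learning Mixtures of Discrete Product Distributions without a Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which assumptions make a mixture of $r$ product distributions over $\{1,\dots,\ell\}^n$ learnable in polynomial time. The spectral algorithm of Jain and Oh needs two: the matrix of component means must be well conditioned, and its column space must be incoherent. We show that the first can be removed and the second cannot.

Suppose the column space has dimension $d$ and incoherence $\mu$, and all nonzero probabilities are at least $\beta$. If $n\ge C\mu^2d\,\beta^{-2}\log^2(n\ell r/\varepsilon)$, we learn the mixture to KL-divergence $\varepsilon$ in time $(n\ell r/\varepsilon)^{O(1)}$. There is no assumption on the condition number, linear independence, separation or mixing weights.

Conversely, without incoherence, mixtures with condition number $r^{O(1)}$ have statistical query complexity $\ell^{\Omega(\log r)}$. A second lower bound shows that the required incoherence must depend polynomially on $\beta$.

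## 1 Introduction

A mixture of $r$ product distributions generates a sample $y\in[\ell]^n$ in two steps. A hidden type $q\in[r]$ is drawn with probability $w_q$. The coordinates are then drawn independently, with $\mathbb P(y_i=a\mid q)=(\pi_q)_{ia}$. We encode $y$ by its indicator vector $x\in\{0,1\}^{n\ell}$, so that $\mathbb E[x\mid q]=\pi_q$. Write $\Pi=[\pi_1\cdots\pi_r]$ and $W=\mathrm{diag}(w)$. Let $P_\pi$ be the product distribution with mean $\pi$, and let $P=\sum_qw_qP_{\pi_q}$.

Following [KMR+94], the task is to output, from samples, a distribution $\widehat P$ with $D_{\rm KL}(P\|\widehat P)\le\varepsilon$. We want time polynomial in $n,\ell,r$ and $1/\varepsilon$. An algorithm that did this for all mixtures would learn decision trees [FOS08], so some assumption is expected.

Two quantities appear in the known assumptions. The first is the condition number
$$\kappa=\sigma_1(\Pi W^{1/2})/\sigma_r(\Pi W^{1/2}).$$
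The second measures how much of a vector in the column space can sit on one coordinate:
$$\lambda=\max_{i\in[n]}\ \max_{0\ne u\in\mathrm{range}(\Pi)}\frac{\|u^{(i)}\|^2}{\|u\|^2},$$
where $u^{(i)}\in\mathbb R^\ell$ is the $i$-th block of $u$. If $\Pi$ has rank $d$ and block-incoherence $\mu$ in the sense of [JO14], then $\lambda=\mu^2d/n$.

Jain and Oh [JO14] learn the mixture when $\Pi$ has rank $r$ and $n\ge C\mu^4r^{3.5}\kappa^9$. Their running time and sample size are polynomial in $\kappa$ and $1/w_{\min}$. They ask whether an efficient algorithm can avoid the dependence on $\kappa$, and they conjecture that the dependence on $w_{\min}$ is unnecessary. Schramm and Weitz [SW15] allow linearly dependent, incoherent means, but need separation and quasi-polynomial time to do so.

We remove both dependences and keep the time polynomial. Let $\beta$ be a lower bound on the nonzero entries of $\Pi$. Our only hypothesis is
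$$\lambda\le c_0\beta^2/L^2,\qquad L=\log(n\ell r/\varepsilon),\tag{1}$$
for an absolute constant $c_0$. The number of components enters only through $L$, so $r$ may be much larger than $n$. The means may be arbitrarily close to one another, and the weights arbitrarily small.

The overview in [JO14, Table 1] sorts instances by $\kappa$, which suggests that a small condition number is what makes the problem easy. We show that it is not enough by itself.

| | No incoherence assumption | Incoherent |
|---|---|---|
| Polynomial $\kappa$ | **Superpolynomial (Theorem 3.2)** | Polynomial [AHK12, JO14, SW15] |
| Arbitrary $\kappa$ | Superpolynomial [FOS08, CM19] | **Polynomial (Theorem 3.1)** |

*Table 1: Complexity for general $r$ and $\ell$. Lower bounds are for statistical query algorithms. Each upper bound has its own quantitative incoherence condition.*

Our algorithm uses incoherence to turn one sample into $O(L)$ independent estimates of its own hidden mean. From these it learns the span of the tensor powers of the means up to order $O(L)$, without writing the tensors down. The obstacle is variance, since one light and distant component can dominate a moment of this order. We divide each moment estimate by an independent estimate of its size. This reweights the components but preserves their span, and it gives a variance bound that does not depend on the means. The spans yield a space of functions of polynomial dimension that nearly contains $P$, and a convex program finds the estimate in it.

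The first lower bound rests on an identity. An equal mixture of two product distributions on $n$ coordinates can be rewritten as a mixture of $n$ others, provided the two are not too different. Applying it to a hard instance, padded with known components, makes all the means linearly independent without changing the distribution.

## 2 Related Work

For arbitrary binary mixtures, Feldman, O'Donnell and Servedio [FOS08] obtain time $(n/\varepsilon)^{O(r^3)}$. Chen and Moitra [CM19] reduce the exponent to $O(r^2)$ and prove a statistical query lower bound, using instances with linearly dependent means. Gordon et al. [GJM+24] identify the parameters under coordinatewise separation, at a cost exponential in $r$.

Anandkumar, Hsu and Kakade [AHK12] observed that incoherence allows a random partition of the coordinates into three views of full rank. We use this idea with logarithmically many views. Recovering the missing diagonal of the second moment is central to [JO14, SW15], and our convex program for it is of the kind studied in [SCPW12].

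The closest techniques come from spherical Gaussian mixtures. Li and Liu [LL22] introduced both the nested projections that represent spans of high tensor powers and their use in a test on pairs of samples. Diakonikolas and Kane [DK24] generalized the method and combined it with a series expansion to estimate densities with bounded means. Do and Dao [DD26] removed the bound on the means by combining a cover, selection through an independent view, and resummed local series. Our plan of covering the means and expanding locally follows these works. They use the known noise distribution to form unbiased tensor estimates. Here the noise is unknown and changes with the component. Our normalized estimator needs only a fourth moment bound, and it needs no control on distant components.

We also use color coding [AYZ95]. Both lower bounds hide a parity, as in planted constraint satisfaction [FPV15], and end with the usual orthogonality argument [BFJ+94]. What is new in them is the construction of instances that are well conditioned, or incoherent.

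### 2.1 Notation

Put $N=n\ell$, and assume $\ell\ge2$ and $\varepsilon\le1/2$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the operator norm of a matrix. The nuclear norm is $\|\cdot\|_*$. For a signed measure $Q$, write $Q(f)=\sum_yQ(y)f(y)$ and $\|Q\|_1=\sum_y|Q(y)|$.

The letter $C$ denotes absolute constants. Time counts arithmetic operations. Singular value decompositions and convex programs are needed only to inverse polynomial accuracy. Since $\lambda\ge1/n$, condition (1) with $c_0\le1$ gives $1/\beta\le\sqrt n$.

## 3 Main results

**Theorem 3.1 (Incoherence suffices).** There are absolute constants $c_0,C_0>0$ with the following property. Let $P$ be a mixture of at most $r$ product distributions on $[\ell]^n$. Suppose every nonzero entry of $\Pi$ is at least $\beta$ and (1) holds. Given $r,\beta,\varepsilon,\delta$, Algorithm 1 uses $(n\ell r/\varepsilon)^{C_0}\,\mathrm{polylog}(2/\delta)$ samples and time. With probability at least $1-\delta$, its output satisfies
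$$D_{\rm KL}(P\|\widehat P)\le\varepsilon\qquad\text{and}\qquad d_{\rm TV}(P,\widehat P)\le\varepsilon .$$

The output need not be a mixture of products. It can be sampled in expected polynomial time. Its probabilities are explicit apart from one normalizing constant, which can be estimated by sampling.

> **Algorithm 1: Learning an incoherent mixture** (parameters are set in Section A.6)
>
> 1. Complete the second moment and construct maps from samples to independent views (Proposition 4.1).
> 2. Use the views to find $O(r^2)$ centers that cover all means of non-negligible weight (Theorem 4.3).
> 3. At each center, learn the spans of the tensor powers of the recentered means (Algorithm 2).
> 4. Convert these spans into features (Lemma 4.4).
> 5. Fit a linear combination of the features by maximum likelihood (Lemma 4.5), and mix in a small multiple of the uniform distribution.

A statistical query (SQ) of tolerance $\tau\le1$ is a function $f:[\ell]^n\to[-1,1]$, answered by any number within $\tau$ of $P(f)$. An algorithm that makes $t\ge1$ such queries has *cost* $t/\tau^2$. It *learns* a family to error $\varepsilon$ if, for every member and all valid answers, it reaches total variation distance $\varepsilon$ with probability at least $2/3$. Its output may be any distribution.

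**Theorem 3.2 (The condition number does not suffice).** Let $n\ge2$, let $r=n2^{n-1}$, and let $\ell$ be a multiple of $2^{n+1}$. There is a family of mixtures of $r$ product distributions on $[\ell]^n$, each satisfying
$$\kappa\le r^{C},\qquad w_{\min}\ge r^{-3},\qquad \frac1{2\ell}\le(\pi_q)_{ia}\le\frac3{2\ell},$$
such that every SQ algorithm that learns the family to error $1/(16r^3)$ has cost $\Omega((\ell/4)^n)$.

The bound grows as $\ell^{\Omega(\log r)}$. For $\ell=2^{n+1}$, all parameters of the instance are polynomial in $r$, and the cost is $r^{\Omega(\log r)}$. Section A.7 also gives a reduction from noisy XOR that applies to arbitrary algorithms.

**Theorem 3.3 (A power of $\beta$ is necessary).** Fix $\gamma\in(0,1)$ and an integer $K\ge2$. For infinitely many $\ell$ there are an error $\varepsilon=\Theta_K(1/\ell)$ and a family of mixtures with
$$\beta=\frac1{2\ell},\qquad\lambda\le(2\beta)^{1-\gamma},\qquad r=O_K(\ell),\qquad n=O_K(\ell^2),$$
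such that every SQ algorithm that learns the family to error $\varepsilon$ has cost $\Omega_K(\ell^{\gamma K})$.

Since $K$ is arbitrary, no SQ algorithm of polynomial cost works when $\beta^2$ in (1) is replaced by $\beta^a$ with $a<1$.

## 4 Algorithm

This section states a guarantee for each step. The proofs are in the appendix.

An *$m$-view model with $k$ labels* consists of a hidden label $q$, taking $k$ values with probabilities $\omega_q$, and observed vectors $Y_1,\dots,Y_m\in\mathbb R^N$. Given $q$, the vectors are independent and satisfy
$$\mathbb E[Y_j\mid q]=\theta_q,\qquad\mathbb E[\langle v,Y_j-\theta_q\rangle^4\mid q]\le\|v\|^4\quad\text{for all }v.\tag{2}$$
Their laws are otherwise arbitrary and may depend on both $j$ and $q$.

The natural distance between product distributions weights each entry by its inverse probability. We therefore work near base points that fix these weights up to a factor of two. For $b\in\mathbb R^N$, let $\Lambda=\Lambda_b$ be diagonal with entries $\Lambda_{ia}=\min\{1,\max\{b_{ia},\beta\}\}$. Let $\mathcal K_b$ be the convex set of means $c$ of product distributions such that
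$$c_{ia}=0\ \text{ if } b_{ia}<\beta/2,\qquad \Lambda_{ia}/2\le c_{ia}\le2\Lambda_{ia}\ \text{ otherwise}.$$

**Proposition 4.1 (Views).** Fix a constant $K\ge1$ and put $\zeta=e^{-KL}$. Suppose (1) holds with $c_0$ small enough in terms of $K$. In time $e^{O_K(L)}$, with probability at least $0.99$, we can find a set $\mathcal B$ of at most $r$ base points, each with $\mathcal K_b\neq\emptyset$, and randomized maps with the following properties.

1. For each $b\in\mathcal B$ and $m\le KL$, one of the maps turns a sample of $P$ into a tuple whose law is within total variation $\zeta$ of an $m$-view model $\mathcal V(b,m)$. This model has labels $0,1,\dots,r$, with $\theta_0=0$ and $\theta_q=\Lambda_b^{-1/2}\pi_q/\sqrt{20m}$.
2. For each $q$ with $w_q\ge\zeta$ there is $b\in\mathcal B$ such that $\pi_q\in\mathcal K_b$, and $\omega_q\ge w_q/2$ in every $\mathcal V(b,m)$.

For a matrix $F$ with orthonormal rows acting on $(\mathbb R^N)^{\otimes j}$, define the normalizer
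$$\Psi_F(v_1,\dots,v_j)=\mathrm{tr}\Big[F\Big(\bigotimes_{s=1}^j(I+v_sv_s^T)\Big)F^T\Big].$$

> **Algorithm 2: Spans from normalized moments**
>
> Input: samples from a $3D$-view model with $k$ labels. Set $T_0=1$. For $j=1,\dots,D$:
>
> 1. Put $F=T_{j-1}\otimes I_N$.
> 2. Over fresh samples, compute the average $\widehat\Gamma$ of
> $$Z=\frac{\big[F(Y_1\otimes\cdots\otimes Y_j)\big]\big[F(Y_{j+1}\otimes\cdots\otimes Y_{2j})\big]^T}{\Psi_F(Y_{2j+1},\dots,Y_{3j})}.$$
> 3. Let the rows of $V_j$ be the top $k$ left singular vectors of $\widehat\Gamma$, or all of them if there are fewer. Set $T_j=V_jF$.

Only the matrices $V_j$, of size at most $k\times kN$, are stored. They apply $T_j$ to a product tensor in polynomial time. They also evaluate the normalizer. If $S_0=1$ and $S_j=V_j(S_{j-1}\otimes(I+v_jv_j^T))V_j^T$, then $\Psi_{T_j}=\mathrm{tr}\,S_j$ and $\Psi_F=(N+\|v_j\|^2)\,\mathrm{tr}\,S_{j-1}$.

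**Theorem 4.2 (Spans).** Let $\eta\in(0,1)$. With $\mathrm{poly}(N,k,2^D,1/\eta)$ samples and time, and with probability at least $1-\eta$, Algorithm 2 gives
$$\|(I-T_j^TT_j)\theta_q^{\otimes j}\|\le\eta\,(1+\|\theta_q\|^2)^{j/2}$$
for all $j\le D$ and all $q$ with $\omega_q\ge\eta$.

No bound on the means appears in this theorem. A single run therefore serves all distance scales, which lets us locate the means without recursion.

**Theorem 4.3 (Centers).** Suppose $\|\theta_q\|\le\Theta$ for all $q$, where $\Theta\ge1$, and let $D=\lceil C\log(2k\Theta/\eta)\rceil$. From a $3D$-view model with $k$ labels, we can compute at most $k$ points in time $\mathrm{poly}(N,k,\Theta,1/\eta)$. With probability at least $1-\eta$, every $\theta_q$ with $\omega_q\ge\eta$ is within distance $54$ of one of them.

Next fix $c\in\mathcal K_b$. Let $\phi_i(x)\in\mathbb R^N$ have entry $\Lambda_{ia}^{1/2}(x_{ia}/c_{ia}-1)$ at each position $(i,a)$ of block $i$ with $c_{ia}>0$, and zeros elsewhere. For a coloring $\chi:[n]\to[j]$, put
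$$H_\chi(x)=\frac{j^j}{j!}\bigotimes_{s=1}^j\ \sum_{i:\chi(i)=s}\phi_i(x).$$
Let $H_j$ be the average of $H_\chi$ over $J$ independent uniform colorings, and let $H_0=1$. The feature vector at $c$ is
$$g_c(x)=\Big(\sqrt{j!/6^j}\;T_jH_j(x)\Big)_{j=0}^D .$$
It can be evaluated efficiently because $H_j$ is a sum of $J$ product tensors.

**Lemma 4.4 (Features).** Let $\pi\in\mathcal K_b$ and $u=\Lambda^{-1/2}(\pi-c)$. Suppose $\|u\|^2\le D/22$ and $\|(I-T_j^TT_j)u^{\otimes j}\|\le\eta'(61D)^{j/2}$ for all $j\le D$. Then some $\alpha$ with $\|\alpha\|\le e^D$ satisfies
$$\mathbb E\,\|P_\pi-\langle\alpha,g_c\rangle P_c\|_1\le2^{-D}+e^{184D}(\eta'+J^{-1/2}),$$
where the expectation is over the colorings. Each entry of $g_c$ has second moment at most $1$ over the colorings and $x\sim P_c$.

**Lemma 4.5 (Fitting).** Let $Q$ be a distribution that we can sample. Let $g:[\ell]^n\to\mathbb R^p$ be computable, with $\|g\|\le B$ and $B\ge1$. Let $\tau\le1/10$ and $t=\lceil Cp\log(2pB/\tau)/\tau\rceil$. Suppose some $\alpha^*$ with $\|\alpha^*\|\le1$ satisfies
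$$\|P-\langle\alpha^*,g\rangle Q\|_1\le\tau/(100t).$$
With $\mathrm{poly}(p,B,1/\tau)$ samples, evaluations and operations, and with probability at least $0.97$, we find $\alpha$ in the unit ball such that $\widehat P\propto(|\langle\alpha,g\rangle|+2\tau)Q$ satisfies $d_{\rm TV}(P,\widehat P)\le4\sqrt\tau$.

The accuracy required here depends only logarithmically on $B$. This is why components of very small weight can be ignored.

## 5 Applications in Crowdsourcing

In the Dawid–Skene model [DS79], coordinates are workers and the type of a task is its true label. Real tasks also differ in subject and difficulty. Modeling this by additional types tends to make the columns of $\Pi$ nearly or exactly dependent, and then methods that need a condition number no longer apply.

As an example, give worker $i$ an unknown skill vector $a_i\in\mathbb R^d$ and task type $q$ an unknown vector $z_q\in\mathbb R^d$. Suppose worker $i$ answers "yes" with probability $(1+\langle a_i,z_q\rangle)/2\in[1/4,3/4]$. Then $\kappa=\infty$ as soon as $r>d+1$. On the other hand, $\beta=1/4$, and if the skill vectors span $\mathbb R^d$ then
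$$\lambda\le\max\Big\{\frac1n,\ \max_i a_i^T\Big(\sum_ja_ja_j^T\Big)^{-1}a_i\Big\}.$$
For independent standard Gaussian skill vectors and $n\ge Cd$, the right side is $O((d+\log n)/n)$ with high probability. Theorem 3.1 then learns the joint law of the answers in polynomial time once $n\ge C(d+\log n)L^2$. This holds for every admissible choice of task vectors and weights.

## 6 Conclusion

For density estimation, condition (1) gives polynomial time with no condition number and no minimum weight. A polynomial condition number without incoherence does not, at least for SQ algorithms.

Several questions remain. The correct power of $\beta$ in (1) lies between $1$ and $2$. Both lower bounds use large alphabets, so for a fixed alphabet we do not know whether $\beta$ can be dropped, or whether a polynomial condition number suffices. Our exponent $C_0$ is large. Finally, unlike [JO14], we do not output parameters. Their recovery is impossible without further assumptions, but it may be possible to output some mixture of products close to $P$.

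# Appendix

## A Proofs

### A.1 Proof of Proposition 4.1

Replace $\lambda$ by its known upper bound $c_0\beta^2/L^2$. Let $\zeta'=e^{-K'L}$, where $K'$ is large in terms of $K$. The constant $c_0$ is chosen after $K'$. Call a type *heavy* if $w_q\ge\zeta'$.

**Completing the second moment.** Let $M=\Pi W\Pi^T$. Outside the diagonal $\ell\times\ell$ blocks, $M$ agrees with $\mathbb E[xx^T]$. Let $E$ be the error of the empirical second moment on those entries, with zero diagonal blocks. Let $\widehat M$ have least nuclear norm among the matrices that match the empirical entries there. Then $\widehat M=M+E+\Delta$ with $\Delta$ block diagonal. Since $M+E$ is feasible,
$$\|M+\Delta\|_*\le\|M\|_*+2\|E\|_* .$$

Let $S$ be the orthogonal projection onto $\mathrm{range}(\Pi)$, and put $S'=I-S$. Summing over the blocks of $\Delta$ shows that $\|S\Delta\|_*$ and $\|\Delta S\|_*$ are at most $\sqrt\lambda\|\Delta\|_*$. Also $\Delta=S\Delta+S'\Delta S+S'\Delta S'$. Hence
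$$\|M+\Delta\|_*\ge\|M+S\Delta S\|_*+\|S'\Delta S'\|_*\ge\|M\|_*+(1-3\sqrt\lambda)\|\Delta\|_* .$$
For $\lambda\le1/36$ this gives $\|\widehat M-M\|_*\le5\|E\|_*$. So polynomially many samples give any inverse polynomial accuracy.

**Predicting the mean from one group.** Fix a diagonal $\Lambda$ with $\beta I\preceq\Lambda\preceq I$, and let $U$ be an orthonormal basis of $\Lambda^{-1/2}\mathrm{range}(\Pi)$. Its row blocks satisfy $\|U^{(i)}\|^2\le\lambda/\beta$. Assign the coordinates independently and uniformly to groups $G_0,\dots,G_m$. Let $I_G$ be the projection onto the blocks of a group $G$.

The matrix Chernoff bound [Tro12] states the following. A sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$, with total expectation $aI$, has least eigenvalue at least $a/2$ except with probability $de^{-a/(8R)}$. Therefore $U^TI_GU\succeq I/(4m)$ except with probability $re^{-\beta/(16m\lambda)}\le re^{-L/(16Kc_0)}$. For small $c_0$, this holds for all the groups used below with probability $0.999$.

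The matrix
$$A^*=U(U^TI_GU)^{-1}U^TI_G\Lambda^{-1/2}$$
then satisfies $A^*\Pi=\Lambda^{-1/2}\Pi$ and the convex constraints
$$A=AI_G,\qquad\|A\Lambda^{1/2}\|\le2\sqrt m,\qquad\text{all columns of $A$ have norm at most }1.\tag{3}$$
Indeed, its columns have norm at most $4m\sqrt\lambda/\beta\le4K\sqrt{c_0}$. When $\Lambda=I$, its rows also have norm at most $2\sqrt{m\lambda}$, and we add this constraint to (3).

Let $A$ minimize $\|(A-\Lambda^{-1/2})\widehat M\|_F$ subject to these constraints, and put $X=A-\Lambda^{-1/2}$. Every feasible matrix is within Frobenius distance $\rho=2\sqrt{N/\beta}$ of $\Lambda^{-1/2}$. Comparison with $A^*$ gives $\|XM\|_F\le2\rho\|\widehat M-M\|$, and so
$$\sum_qw_q\|X\pi_q\|^2=\langle XM,X\rangle\le2\rho^2\|\widehat M-M\| .$$
Taking $\widehat M$ accurate enough, we obtain
$$\|A\pi_q-\Lambda^{-1/2}\pi_q\|\le\zeta'\quad\text{for every heavy }q.\tag{4}$$

**Base points.** Let $A_0$ be the matrix for the group $G_0$ and $\Lambda=I$. Given the type, an entry of $A_0x$ is a sum of independent terms whose squared ranges sum to at most $16m\lambda$. By (4) and Hoeffding's inequality, every heavy $q$ satisfies
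$$\mathbb P\big(\|A_0x-\pi_q\|_\infty>\beta/32\mid q\big)\le2N\exp\Big(-\frac{\beta^2}{2^{15}m\lambda}\Big)\le\zeta'.\tag{5}$$

Take $m=1$ and compute $A_0x$ for $\lceil\zeta^{-1}\log(1000r)\rceil$ fresh samples. With probability $0.995$, every type of weight at least $\zeta$ appears, and every computed vector is within $\beta/32$ of its own mean in $\ell_\infty$. Let $\mathcal B$ be a maximal subset with pairwise $\ell_\infty$ distances above $\beta/16$. It has at most one vector per type. Each $q$ with $w_q\ge\zeta$ has a base point within $3\beta/32$ of $\pi_q$.

Every entry of $\pi_q$ is zero or at least $\beta$. It follows from the definition of $\mathcal K_b$ that
$$\|\pi_q-b\|_\infty\le\beta/4\quad\Longrightarrow\quad\pi_q\in\mathcal K_b .\tag{6}$$
In particular, $\mathcal K_b\ne\emptyset$ for $b\in\mathcal B$.

**The views.** For each $b$ and $m$, draw a fresh partition. Construct $A_0$ with $\Lambda=I$ and $A_1,\dots,A_m$ with $\Lambda=\Lambda_b$. Accept a sample if $\|A_0x-b\|_\infty\le\beta/8$. For an accepted sample, output
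$$Y_j=(A_jx+g_j)/\sqrt{20m},\qquad j=1,\dots,m,$$
where the $g_j$ are independent standard Gaussian vectors. Otherwise output zeros.

The ideal model $\mathcal V(b,m)$ is defined as follows. A sample of type $q$ gets label $q$ if it is accepted, $q$ is heavy, and $\|\pi_q-b\|_\infty\le\beta/4$. In that case each $Y_j$ is shifted to have mean exactly $\theta_q$. All other samples get label $0$ and zero views.

The actual and ideal laws differ by at most $(r+1+m)\zeta'\le\zeta$. Types that are not heavy contribute $r\zeta'$, and acceptance of distant heavy types contributes $\zeta'$ by (5). Each shift contributes at most $\zeta'$ by (4), because of the Gaussian noise. Part 2 of the proposition follows from (5) and (6).

Acceptance depends only on $G_0$, so the views are independent given the label. It remains to check the fourth moment for a label $q\neq0$. Let $v$ be a unit vector and $a=A_j^Tv$. By (3), $\|a\|_\infty\le1$ and $a^T\Lambda a\le4m$. Thus $\langle a,x-\pi_q\rangle$ is a sum of independent centered terms bounded by $2$. By (6), their total variance is at most $8m$. After adding $\langle v,g_j\rangle$, the fourth moment is at most $3(8m+1)^2+32m\le(20m)^2$. This proves (2). ∎

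### A.2 Proof of Theorem 4.2

Let $\psi_q=\Psi_F(\theta_q,\dots,\theta_q)$. If $F$ has at most $kN$ rows, then
$$\max\{1,\|F\theta_q^{\otimes j}\|^2\}\le\psi_q\le kN(1+\|\theta_q\|^2)^j.\tag{7}$$
The key fact is that independent views estimate $\psi_q$ within a factor $2^{O(j)}$, from both sides.

**Lemma A.1.** Given the label $q$,
$$\mathbb E\,\Psi_F(Y_1,\dots,Y_j)\le2^j\psi_q,\qquad\mathbb E\,\Psi_F(Y_1,\dots,Y_j)^{-2}\le16^j\psi_q^{-2}.$$

*Proof.* With all other arguments fixed, $\Psi_F$ has the form $f(v)=\mathrm{tr}\,S+v^TSv$ for a nonzero $S\succeq0$. Write a view as $Y=\theta+\xi$. Diagonalizing $S$ and using (2) with Minkowski's inequality gives $\|\xi^TS\xi\|_{L^2}\le\mathrm{tr}\,S$. Hence
$$\mathbb Ef(Y)=f(\theta)+\mathbb E\,\xi^TS\xi\le2f(\theta).$$
In the other direction,
$$f(\theta)\le\mathrm{tr}\,S+2Y^TSY+2\xi^TS\xi\le f(Y)\Big(2+\frac{2\,\xi^TS\xi}{\mathrm{tr}\,S}\Big).$$
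The last factor has $L^2$ norm at most $4$, so $\mathbb Ef(Y)^{-2}\le16f(\theta)^{-2}$. Integrate the $j$ views one at a time. ∎

Fix step $j$ and condition on the earlier steps. The three factors of $Z$ are independent given the label. Therefore
$$\Gamma:=\mathbb EZ=\sum_q\omega_qa_q\,(F\theta_q^{\otimes j})(F\theta_q^{\otimes j})^T,\qquad a_q=\mathbb E[\Psi_F^{-1}\mid q]\ge\frac1{2^j\psi_q},$$
where the inequality uses Jensen's inequality and Lemma A.1. So $\Gamma$ is positive semidefinite of rank at most $k$. Since $\|F(v_1\otimes\cdots\otimes v_j)\|^2\le\Psi_F(v_1,\dots,v_j)$, the lemma also gives
$$\mathbb E[\|Z\|_F^2\mid q]\le(2^j\psi_q)^2\cdot16^j\psi_q^{-2}=64^j$$
for every label. By Chebyshev's inequality, $\lceil64^DD/(\eta\rho^2)\rceil$ samples give $\|\widehat\Gamma-\Gamma\|\le\rho$ except with probability $\eta/D$.

On this event, $\|(I-V_j^TV_j)\Gamma\|\le\sigma_{k+1}(\widehat\Gamma)+\rho\le2\rho$. Each summand of $\Gamma$ is positive semidefinite. So for $\omega_q\ge\eta$, by (7),
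$$\|(I-V_j^TV_j)F\theta_q^{\otimes j}\|^2\le\frac{2\rho}{\omega_qa_q}\le\frac{2^{D+1}kN\rho}{\eta}(1+\|\theta_q\|^2)^j.$$
Choose $\rho=\eta^3/(2^{D+1}kND)$, and let $e_j=\|(I-T_j^TT_j)\theta_q^{\otimes j}\|$. The projection $I-T_j^TT_j$ is the orthogonal sum of $I-F^TF$ and $F^T(I-V_j^TV_j)F$. Hence
$$e_j^2\le\|\theta_q\|^2e_{j-1}^2+\frac{\eta^2}{D}(1+\|\theta_q\|^2)^j .$$
Induction from $e_0=0$ gives $e_j^2\le(j/D)\,\eta^2(1+\|\theta_q\|^2)^j$. ∎

### A.3 Proof of Theorem 4.3

Put $\rho=2^{-D/8}$. For two independent samples, the vectors $(Y_j-Y'_j)/2$ form a view model with $k^2$ labels and means $(\theta_q-\theta_{q'})/2$. Apply Theorem 4.2 to it with accuracy $2^{-D}$, and let $T=T_D$. Say that two fresh samples *match* if
$$\Psi_T\big((Y_1-Y_1')/2,\dots,(Y_D-Y'_D)/2\big)\le8^D .$$

If the labels are equal, the value of $\Psi_T$ at the mean is $\mathrm{tr}\,TT^T\le k^2\le2^D$. By Lemma A.1 and Markov's inequality, the samples fail to match with probability at most $2^{-D}=\rho^8$.

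Call two labels *far* if their means are at least $16$ apart. Suppose they are far and both have weight at least $\rho^4$. Their half-difference $\vartheta$ has norm at least $8$, and Theorem 4.2 gives
$$\|T\vartheta^{\otimes D}\|^2\ge\|\vartheta\|^{2D}-4^{-D}(2\|\vartheta\|^2)^D\ge64^D/2 .$$
By the lower bound in (7) and the second part of Lemma A.1, the samples match with probability at most $64^D\cdot16^D\cdot4\cdot64^{-2D}\le\rho^8$.

Draw $t=\lceil\eta^{-1}\log(4k/\eta)\rceil$ samples as anchors. Except with probability $\eta/4+tk\rho$, every label of weight at least $\eta$ appears, and no label of weight below $\rho$ appears.

Consider an anchor whose label $q$ has weight at least $\rho$. Averaged over the anchor, a fresh sample both matches it and has a far label with probability at most $\rho^8+k\rho^4\le2k\rho^4$. By Markov's inequality, except with probability $2k\rho^2+2\rho^8$ over the anchor, a fresh sample

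- matches with probability at least $\omega_q/2\ge\rho/2$, and
- matches and has a far label with probability at most $\rho^2$.

The view $Y'_{D+1}$ of the fresh sample is not used in the test. Its mean conditional on a match is therefore a convex combination of the $\theta_{q'}$, with weight at most $2\rho$ on far labels. This mean is within $16+4\rho\Theta\le17$ of $\theta_q$. The conditional second moment is at most $\Theta^2+N$. So $\mathrm{poly}(N,\Theta,1/\rho)$ fresh samples estimate the mean within distance $1$, except with probability $\rho$.

Each anchor thus gives a point within $18$ of its own mean. Keep a maximal subset with pairwise distances above $36$. It has at most $k$ points, and every mean of weight at least $\eta$ is within $54$ of it. For $C$ large, the failure probabilities sum to at most $\eta$. ∎

### A.4 Proof of Lemma 4.4

The distributions $P_\pi$ and $P_c$ have the same support. On it,
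$$\frac{P_\pi}{P_c}=\prod_{i=1}^n(1+\langle u,\phi_i\rangle)=\sum_{j\ge0}h_j,\qquad h_j=\sum_{|S|=j}\ \prod_{i\in S}\langle u,\phi_i\rangle .$$
Under $P_c$ the $\phi_i$ are independent and centered. Since $\Lambda_{ia}\le2c_{ia}$ on the support, the covariance of $\phi_i$ is at most twice the identity on block $i$. Hence, for $j>D$,
$$\mathbb E_{P_c}h_j^2\le\frac{(2\|u\|^2)^j}{j!}\le\Big(\frac{2e\|u\|^2}{j}\Big)^j\le4^{-j}.$$
These terms contribute at most $2^{-D}$ in $L^1(P_c)$.

Now let $1\le j\le D$. An ordered tuple of $j$ distinct coordinates receives the colors $1,\dots,j$ with probability $j^{-j}$, and a tuple with a repetition never does. So $\mathbb E_\chi\langle u^{\otimes j},H_\chi\rangle=h_j$.

For a tensor $X$, let $X_\chi$ keep the entries whose $s$-th index lies in a block of color $s$ for every $s$. The $j$ factors of $H_\chi$ are independent under $P_c$, so
$$\mathbb E_\chi\mathbb E_{P_c}\langle X,H_\chi\rangle^2\le\Big(\frac{j^j}{j!}\Big)^22^j\,\mathbb E_\chi\|X_\chi\|^2\le\frac{(2j)^j}{(j!)^2}\|X\|^2\le\frac{6^j}{j!}\|X\|^2 .\tag{8}$$
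The same bound holds for the average $H_j$. Taking $X$ to be a row of $T_j$ proves the claim about second moments.

Let $\alpha$ have blocks $\sqrt{6^j/j!}\,T_ju^{\otimes j}$. Then $\|\alpha\|^2\le e^{6\|u\|^2}\le e^D$. The error in degree $j$ is
$$\big(h_j-\langle u^{\otimes j},H_j\rangle\big)+\langle(I-T_j^TT_j)u^{\otimes j},H_j\rangle .$$
The first term is the error of an average of $J$ independent unbiased estimates. By (8), the expected $L^1(P_c)$ norm of the sum is at most
$$\sqrt{6^j(61D)^j/j!}\;(J^{-1/2}+\eta')\le e^{183D}(J^{-1/2}+\eta').$$
Sum over $1\le j\le D$. ∎

### A.5 Proof of Lemma 4.5

Let $\nu(\alpha)=\mathbb E_Q|\langle\alpha,g\rangle|$. By Hoeffding's inequality and a net, its empirical version $\hat\nu$ on $\mathrm{poly}(p,B,1/\tau)$ samples from $Q$ is within $\tau$ of $\nu$ on the whole unit ball, with probability $0.99$. Draw $x_1,\dots,x_t$ from $P$, and solve the convex program
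$$\text{maximize }\sum_{s=1}^t\log\big(\langle\alpha,g(x_s)\rangle+\tau\big)\quad\text{subject to }\|\alpha\|\le1,\ \ \hat\nu(\alpha)\le1+2\tau$$
to additive error $\tau t$. Call the solution $\hat\alpha$. Round it toward zero to a grid of mesh $\tau/(B\sqrt p)$, and call the result $\alpha$. The measure $(|\langle\alpha,g\rangle|+2\tau)Q$ dominates $(\langle\hat\alpha,g\rangle+\tau)Q$ and has mass at most $1+6\tau$.

The point $\alpha^*$ satisfies the constraints. The set where $\langle\alpha^*,g\rangle Q<(1-\tau)P$ has $P$-probability at most $1/(100t)$, so with probability $0.99$ it contains no sample. In that case
$$\prod_{s=1}^t\frac{\widehat P(x_s)}{P(x_s)}\ge\Big(\frac{(1-\tau)e^{-\tau}}{1+6\tau}\Big)^t\ge e^{-9\tau t}.$$

Consider a fixed distribution $P'$ with $\sum_y\sqrt{P(y)P'(y)}<1-6\tau$. By Markov's inequality for the square root of its likelihood ratio, it meets the last bound with probability at most $e^{4.5\tau t-6\tau t}$. There are at most $(3B\sqrt p/\tau)^p$ grid points. So with probability $0.99$, none of them gives such a $P'$ that meets the bound. Hence $\sum_y\sqrt{P(y)\widehat P(y)}\ge1-6\tau$, which gives $d_{\rm TV}(P,\widehat P)\le\sqrt{12\tau}$. ∎

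### A.6 Proof of Theorem 3.1

Set $\tau=e^{-8L}/400$ and $\eta=e^{-K_1L}$. We choose three absolute constants in this order: $K_1$, then $K$ in Proposition 4.1, then $c_0$. We first analyze the algorithm as if it received exact samples from the models $\mathcal V(b,m)$.

**Centers.** The view models have $k=r+1$ labels, and their means have norm at most $\sqrt{n/\beta}\le n$. Let $D_1=O(K_1L)$ be the degree in Theorem 4.3 for $\Theta=n$, and apply that theorem to each $\mathcal V(b,3D_1)$. For each resulting point $\hat\theta$, let $c\in\mathcal K_b$ minimize $\|\Lambda_b^{-1/2}c-\sqrt{60D_1}\,\hat\theta\|$. This gives a list $\mathcal C$ of at most $r(r+1)$ centers, each stored with its base point.

Projection onto a convex set does not increase the distance to a point of that set. So every $q$ with $w_q\ge2\eta$ has a center $c$, attached to the base point from Proposition 4.1(2), with
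$$\|\Lambda_b^{-1/2}(\pi_q-c)\|^2\le54^2\cdot60D_1=D/22,\qquad\text{where }D:=22\cdot54^2\cdot60D_1 .$$

**Features.** Put $\eta'=\eta e^{-184D}$ and $J=\lceil\eta'^{-2}\rceil$. For each center, subtract $\Lambda_b^{-1/2}c/\sqrt{60D}$ from all views of $\mathcal V(b,3D)$, and apply Theorem 4.2 with accuracy $\eta'$. After rescaling by $\sqrt{60D}$, its conclusion is the hypothesis of Lemma 4.4. Since $2^{-D}\le\eta$, each $P_{\pi_q}$ with $w_q\ge2\eta$ is approximated with expected $L^1$ error at most $3\eta$. The remaining types have total weight at most $2r\eta$.

Let $Q$ be the average of $P_c$ over $c\in\mathcal C$. Let $g$ be the concatenation of the vectors $e^Dg_cP_c/Q$, set to zero where $Q=0$. Its dimension is $p=O(r^3D)$, and $P_c/Q\le|\mathcal C|\le p$. Combine the coefficient vectors from Lemma 4.4 with weights $e^{-D}w_q$ to obtain $\alpha^*$ with $\|\alpha^*\|\le1$. By Markov's inequality, with probability $0.98$,
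$$\|P-\langle\alpha^*,g\rangle Q\|_1\le500r\eta,\qquad\mathbb E_Q\|g\|^2\le100p^2e^{2D}.$$
Set $g$ to zero wherever its norm exceeds $B=100p^2e^{2D}/\eta$. This adds at most $\eta$ to the error.

**Choice of constants.** We have $\log B=O(K_1L)$, so the number $t$ in Lemma 4.5 is $O(r^3K_1^2L^2/\tau)$. For a large absolute constant $K_1$,
$$501\,r\,e^{-K_1L}\le\tau/(100t).$$
The lemma then gives $d_{\rm TV}(P,\widehat P)\le\varepsilon_1:=e^{-4L}/5$.

These steps use $e^{O(K_1L)}$ samples from the view models, a number that does not depend on $K$. Choose $K\ge K_1$ so that $3D\le KL$ and $e^{-KL}$ times this number is at most $0.01$. The actual and ideal samples can then be coupled to agree with probability $0.99$. Finally take $c_0$ from Proposition 4.1. The total time is $e^{O(L)}$, and the success probability exceeds $2/3$.

**Output.** Since $g$ is bounded, $\widehat P$ can be sampled by rejection from $Q$, with acceptance probability at least $2\tau/(B+1)$. Its normalizing constant can be estimated from samples of $Q$. So the distance between two outputs can be estimated from the formula $d_{\rm TV}(P_1,P_2)=\mathbb E_{P_1}(1-P_2/P_1)_+$.

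Repeat the algorithm $O(\log(2/\delta))$ times and estimate all pairwise distances within $\varepsilon_1$. Select an output at estimated distance at most $3\varepsilon_1$ from more than half of the outputs. With probability $1-\delta$, it is within $5\varepsilon_1=e^{-4L}$ of $P$.

Mix this output with the uniform distribution, giving the latter weight $e^{-4L}$, and call the result $\widehat P$. Then $d_{\rm TV}(P,\widehat P)\le2e^{-4L}$ and $P/\widehat P\le\ell^ne^{4L}$. For $a>b>0$ we have $a\log(a/b)\le(a-b)(1+\log(a/b))$. Therefore
$$D_{\rm KL}(P\|\widehat P)\le2e^{-4L}(1+n\log\ell+4L)\le e^{-L}\le\varepsilon .\qquad∎$$

### A.7 Proof of Theorem 3.2

Both lower bounds use the following standard argument.

**Lemma A.2.** Let $P_s=P_0+\Delta_s+\Xi_s$ be distributions indexed by a random $s$. Suppose $\|\Delta_s\|_1\ge8\varepsilon$ and $\|\Xi_s\|_1\le\min\{\varepsilon,\tau/2\}$ for all $s$. Suppose also that $\mathbb E_s\Delta_s(f)^2\le V$ whenever $|f|\le1$. If $t$ queries of tolerance $\tau$ suffice to learn the family to error $\varepsilon$, then
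$$V\Big(\frac{4t}{\tau^2}+\frac1{4\varepsilon^2}\Big)\ge\frac23 .$$

*Proof.* Fix the algorithm's randomness and answer each query $f$ by $P_0(f)$. The queries and the output $\widehat P$ do not depend on $s$. An answer is valid for $P_s$ unless $|\Delta_s(f)|>\tau/2$, which has probability at most $4V/\tau^2$.

If $d_{\rm TV}(\widehat P,P_s)\le\varepsilon$, then $\|\widehat P-P_0-\Delta_s\|_1\le3\varepsilon$. The function $f=\mathrm{sign}(\widehat P-P_0)$ then satisfies $\Delta_s(f)\ge\|\Delta_s\|_1-6\varepsilon\ge2\varepsilon$. This has probability at most $V/(4\varepsilon^2)$. Add the probabilities. ∎

The next lemma is the identity that creates linear independence.

**Lemma A.3.** For every $n\ge2$ there are numbers $\nu_1,\dots,\nu_n\ge3^{-n}$ and a matrix $\Gamma=(\gamma_{ij})\in[-1,2]^{n\times n}$ with $\|\Gamma^{-1}\|\le8n\cdot64^n$, such that for all vectors $a_i,b_i\in\mathbb R^\ell$,
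$$\bigotimes_{i=1}^na_i+\bigotimes_{i=1}^nb_i=\sum_{j=1}^n\nu_j\bigotimes_{i=1}^n\big((1-\gamma_{ij})a_i+\gamma_{ij}b_i\big).\tag{9}$$

*Proof.* Let $z_j=4^j$ for $j\le n$. Let $p_i=2\cdot4^i$ for $i<n$, and $p_n=-2^{n+1}$. Put $Z(z)=\prod_j(z-z_j)$ and $R(z)=\prod_i(z-p_i)$. The choice of $p_n$ gives $R(0)=-Z(0)$. Define
$$\gamma_{ij}=\frac{z_j}{z_j-p_i},\qquad\nu_j=\frac{R(z_j)}{z_jZ'(z_j)}.$$

Consider the tensor-valued rational function
$$\frac{\bigotimes_i(zb_i-p_ia_i)}{zZ(z)}.$$
Its residues at the finite poles sum to the coefficient of $z^n$ in the numerator, which is $\bigotimes_ib_i$. The residue at $0$ is $-\bigotimes_ia_i$. The residue at $z_j$ is the $j$-th term on the right of (9). This proves (9).

Each ratio $p_i/z_j$ is at most $1/2$ or at least $2$, so $\gamma_{ij}\in[-1,2]$. Next,
$$\nu_j=\frac{z_j-p_n}{z_j}\ \prod_{i<j}\frac{z_j-p_i}{z_j-z_i}\ \prod_{j\le i<n}\frac{p_i-z_j}{z_{i+1}-z_j},$$
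and each factor is at least $1/3$. Taking $a_i=b_i$ in (9) gives $\sum_j\nu_j=2$.

To invert $\Gamma$, expand in partial fractions:
$$\frac{\nu_jZ(z)}{(z-z_j)R(z)}=\sum_i\frac{\alpha_{ji}}{z-p_i},\qquad\alpha_{ji}=\nu_j\frac{\prod_{k\ne j}(p_i-z_k)}{\prod_{k\ne i}(p_i-p_k)}.$$
Multiplying by $z$ and evaluating at $z_{j'}$ gives $\sum_i\alpha_{ji}\gamma_{ij'}=\mathbf 1[j=j']$. So $\Gamma^{-1}=(\alpha_{ji})$.

For $k\notin\{i,j,n\}$ we have $|p_i-z_k|\le2\max\{|p_i|,p_k\}\le4|p_i-p_k|$. At most two other factors remain in the numerator, each at most $2\cdot4^n$ in absolute value. The remaining factors in the denominator are nonzero integers. Hence $|\alpha_{ji}|\le8\cdot64^n$. ∎

**The family.** Let $h=\ell/4$, and identify the alphabet with the pairs $(v,\sigma)\in[2h]\times\{\pm1\}$. Let $\mathcal E=\{\xi\in\{\pm1\}^n:\prod_i\xi_i=1\}$. Split $\{h+1,\dots,2h\}$ into equal parts $V_\xi$, one for each $\xi\in\mathcal E$. The secret $s$ consists of independent uniform signs $s_{iv}$ for $i\le n$ and $v\le h$. Put $s_{iv}=0$ for $v>h$, and define
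$$a_{\xi,i}(v,\sigma)=\frac1\ell\Big(1+\frac\sigma4\,\xi_is_{iv}\Big),\qquad b_\xi(v,\sigma)=\frac1\ell\Big(1+\frac\sigma4\,\mathbf 1[v\in V_\xi]\Big),$$
$$P_s=2^{-n}\sum_{\xi\in\mathcal E}\Big(\bigotimes_ia_{\xi,i}+b_\xi^{\otimes n}\Big).$$

**It is well conditioned.** Apply (9) to each term of the sum. This writes $P_s$ with $r=n2^{n-1}$ components $(\xi,j)$, of weights $2^{-n}\nu_j\ge6^{-n}\ge r^{-3}$. The $i$-th marginal of component $(\xi,j)$ is
$$\frac1\ell\Big(1+\frac\sigma4\big[(1-\gamma_{ij})\xi_is_{iv}+\gamma_{ij}\mathbf 1[v\in V_\xi]\big]\Big).$$
The two terms in the bracket have disjoint supports, and each is at most $2$ in absolute value. So this is a probability vector with entries in $[1/(2\ell),3/(2\ell)]$.

For each pair $(\xi,i)$, take the vector with entries $\sigma\mathbf 1[v\in V_\xi]/\sqrt{2|V_\xi|}$ in block $i$ and zeros elsewhere. These $r$ vectors are orthonormal. Their inner products with the columns of $\Pi$ form a block diagonal matrix whose blocks all equal $2^{-n/2}\Gamma/(4\sqrt\ell)$. Therefore
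$$\sigma_r(\Pi W^{1/2})\ge\frac{12^{-n/2}}{4\sqrt\ell\,\|\Gamma^{-1}\|},\qquad\sigma_1(\Pi W^{1/2})\le\max_q\|\pi_q\|\le\frac32\sqrt{\frac n\ell}.$$
Thus $\kappa\le2^{O(n)}\le r^C$.

**It is hard.** Summing over $\mathcal E$ gives $P_s=P_0+\Delta_s$. Here $P_0$ is half the uniform distribution plus $2^{-n}\sum_\xi b_\xi^{\otimes n}$, which does not depend on $s$, and
$$\Delta_s\big((v_i,\sigma_i)_{i\le n}\big)=\tfrac12(4\ell)^{-n}\prod_i\sigma_is_{iv_i}.$$
We have $\|\Delta_s\|_1=8\varepsilon$ for $\varepsilon=8^{-n}/16\ge1/(16r^3)$. For $|f|\le1$, the quantity $\Delta_s(f)$ is a combination of the $h^n$ orthonormal monomials $\prod_is_{iv_i}$, with coefficients at most $8\varepsilon h^{-n}$ in absolute value. So Lemma A.2 applies with $\Xi_s=0$ and $V=64\varepsilon^2h^{-n}$. It gives $t/\tau^2=\Omega(h^n)$. ∎

**Remark.** A noisy $n$-XOR constraint is a uniform $v\in[h]^n$ together with a sign of mean $4^{-n}\prod_is_{iv_i}$. One constraint suffices to sample $P_s$. Draw from $P_0$. If the draw came from its uniform half and all $v_i\le h$, replace $v$ by the constraint's tuple and choose uniform $\sigma_i$ whose product is the constraint's sign. Constraints with independent uniform signs give $P_0$ instead.

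For fixed $n$ the domain has polynomial size, so the test $\mathrm{sign}(\widehat P-P_0)$ can be tabulated and applied to fresh samples. Hence any polynomial-time learner for well-conditioned mixtures would detect planted noisy $n$-XOR, for every fixed $n$, in polynomial time from $O_n(h^C)$ constraints, with $C$ independent of $n$. Known polynomial-time algorithms need about $h^{n/2}$ constraints; see [FPV15].

### A.8 Proof of Theorem 3.3

Let $h$ be a large power of two. Put $\ell=h^K$, $k=K^2$, $M=\lceil\ell^{1-\gamma}\rceil$ and $\zeta=(2\ell)^{-1/2}$. Choose orthogonal functions $\chi_1,\dots,\chi_h:[\ell]\to\{\pm1\}$ of mean zero, for example rows of a Hadamard matrix.

There are $k$ groups of coordinates. Each has one main coordinate $a\in[\ell]$ and $hM$ coordinates $b_{vm}$, for $v\le h$ and $m\le M$, that use only two symbols, written $\pm1$. So $n=O_K(\ell^2)$. Let $Q$ be the distribution under which all coordinates are independent and uniform on their symbols.

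In each component, a group is either *inactive*, with its law under $Q$, or *active* in a state $(v,\pm)$. An active group has density
$$\rho_v^\pm=\big(1\pm\tfrac12\chi_v(a)\big)\prod_{m=1}^M(1\pm\zeta b_{vm})$$
with respect to $Q$. All nonzero probabilities are at least $1/(2\ell)$.

**Incoherence.** Activating group $i$ in state $(v,\pm)$ adds a vector $\pm u_{iv}$ to the mean $\pi_Q$ of $Q$. This vector has $M+1$ nonzero blocks, each of squared norm $1/(4\ell)$. The vectors $\pi_Q$ and $u_{iv}$ are pairwise orthogonal within every block. None has more than a $1/M$ fraction of its squared norm in one block, so the same holds for every vector in their span. Thus $\lambda\le1/M\le\ell^{\gamma-1}$.

**Even and odd parts.** Write $\rho_v^\pm=1+E_v\pm O_v$. In $L^2(Q)$,
$$\|\rho_v^\pm\|^2=\tfrac54(1+\zeta^2)^M,\qquad\langle\rho_v^+,\rho_v^-\rangle=\tfrac34(1-\zeta^2)^M,$$
and densities with different values of $v$ have inner product $1$. It follows that the $O_v$ are pairwise orthogonal and, for large $\ell$,
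$$\|E_v\|^2\le(1+\zeta^2)^M-1\le2\ell^{-\gamma},\qquad\|O_v\|\le1,\qquad\mathbb E_Q|O_v|\ge\langle O_v,\chi_v\rangle=\tfrac12 .$$

**The family.** Let $P_0$ be the uniform mixture of all components with at most $K$ active groups. Their number is $r_0=\Theta_K(\ell)$. For a uniform secret $s\in[h]^k$, let $E^{i}$ and $O^{i}$ denote $E_{s_i}$ and $O_{s_i}$ on group $i$.

Take the $2^{k-1}$ components in which every group $i$ is in state $(s_i,\xi_i)$, with $\prod_i\xi_i=1$. Their uniform mixture has density $\prod_i(1+E^i)+\prod_iO^i$.

Since $E_v=\frac12\rho_v^++\frac12\rho_v^--1$, the function $\sum_{|S|\le K}\prod_{i\in S}E^i$ is a signed combination of the densities of components of $P_0$. Its coefficients sum to $1$, and their absolute values sum to at most $3^k$. Put $\varepsilon_0=3^{-k}/r_0$. Adding $\varepsilon_0$ times the parity mixture to $P_0$, and subtracting $\varepsilon_0$ times this signed combination, leaves all weights nonnegative. So
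$$P_s=P_0+\underbrace{\varepsilon_0\Big(\prod_iO^i\Big)Q}_{\Delta_s}+\underbrace{\varepsilon_0\Big(\sum_{|S|>K}\ \prod_{i\in S}E^i\Big)Q}_{\Xi_s}$$
is a mixture of at most $r_0+2^{k-1}$ product distributions.

**Hardness.** Let $\varepsilon=\varepsilon_02^{-k}/8$, so that $\|\Delta_s\|_1\ge8\varepsilon$. The $h^k=\ell^K$ functions $\prod_iO^i$ are orthogonal and have norm at most $1$. Bessel's inequality gives $\mathbb E_s\Delta_s(f)^2\le\varepsilon_0^2\ell^{-K}$ for $|f|\le1$. Also
$$\|\Xi_s\|_1\le\tau_0:=\varepsilon_02^k(2\ell^{-\gamma})^{K/2},$$
and $\tau_0\le\varepsilon$ for large $\ell$.

If $\tau<2\tau_0$, the cost is at least $\tau^{-2}=\Omega_K(\ell^{\gamma K})$. Otherwise Lemma A.2 applies and gives $t/\tau^2=\Omega_K(\ell^K)$. ∎
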